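# The Number of Clause Heads Tested in Model Inference Incorporating Generalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Ishizaka's strategy for inferring logic programs, the known positive facts are partitioned into classes whose least generalizations are not "too general". He left open how far the search through the $O(2^n)$ partitions of $n$ facts can be reduced. We measure this search by the number of tests for too general atoms and determine its worst case up to a constant factor in the exponent. For $k$ classes and at most $n$ facts of size at most $m$, where $2\le k\le m$ and $n\ge 2m$, it is
$$2^{\Theta(m\cdot\min\{k,\ \log m,\ \log(n/m)\})}.$$
The upper bound holds in every finite language. The lower bound holds in one fixed language with a specially constructed background predicate, even for randomized machines, and although the enumerator offers only one body for each head. With $m^3$ facts, the bound $2^{\Omega(m\min\{k,\log m\})}$ persists when $(2-\varepsilon)k$ classes are allowed. For programs with $O(\log m)$ clauses, the number of tests can reach the $(1-\varepsilon)$th power of the number of all possible heads.

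## 1. Introduction

A model inference machine, in the sense of Shapiro [13], constructs a logic program from facts about its least Herbrand model. Ishizaka [8] proposed to obtain the heads of the program as least generalizations [12] of positive facts, so that enumeration is needed for bodies only. A least generalization may be too general to serve as a head, and he showed how to detect this when the clause enumerator is finite, sufficient and complete. His system *GEMINI* then searches for a partition of the facts in which no class has a too general least generalization. The first problem at the end of [8] is to reduce this search.

Later work gave efficient algorithms for related tasks. For fixed $k$, Arimura, Shinohara and Otsuki [4] find in polynomial time one minimal union of $k$ tree patterns containing the facts. Its members may still be too general. For programs of unit clauses, the test for too general atoms is a restricted subset query. With such queries a consistent pair of unit clauses can be found in polynomial time [9]. Unions of $k$ unit clauses can be learned with queries in polynomial time if there are enough function symbols [3].

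For clauses with bodies, the bounded search tree of Langerman and Morin [10] adapts to give $2^{O(km\log k)}$ tests for facts of size $m$. A standard adversary argument [2] gives the lower bound $2^{\Omega(m)}$. We know of no earlier result that determines the dependence on $k$.

In this paper we shall improve both bounds until they meet.

(1) In every finite language, $2^{O(m\min\{k,\log m,\log(n/m)\})}$ tests suffice for $n\ge 2m$ facts. In particular $16^{(k-1)m}$ tests always suffice, although there may be $k^{\Omega(km)}$ minimal partitions (Theorem 7).

(2) For one fixed background program and one fixed enumerator, this exponent is optimal up to a constant factor whenever $2\le k\le m$ (Theorem 15). With $m^3$ facts it remains optimal when the machine may use $(2-\varepsilon)k$ classes for a target with $k$ clauses (Theorem 16).

(3) In the same setting, let $a(m)$ be the number of all possible heads of size at most $m$. Targets with $O(\log m)$ clauses and polynomially many facts can force $a(m)^{1-\varepsilon}$ tests (Theorem 17).

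Thus, in the worst case, positive facts reduce the search for heads to $a(m)^{o(1)}$ tests precisely when the number of clauses is $o(\log m)$. These bounds count tests and use no complexity assumption.

The upper bound uses the general position argument of Lovász [11] and the triangular form of linear independence, as in Frankl [6]. The closest geometric result we know is that of Dao, Dhar, Łaba and Lund [5] on unions of planes that miss a single point of a set. We need to count the spans of arbitrary uncovered sets. The lower bound combines the usual adversary argument with a new construction, in which one head records independent choices made by many other heads.

## 2. The Least Generalization and Too General Atoms

We follow the notation of [8]. The language $L$ has a finite number $|L|$ of predicate and function symbols. The *size* $|A|$ of an atom is its number of occurrences of symbols and variables. $A(I)$ is the subword of $A$ at the index (position) $I$. We write $A\le B$ if $B$ is an instance of $A$, and we identify atoms that differ by a renaming of variables. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

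An atom *covers* its ground instances. It covers a set if it covers every member. A family of atoms covers a set if every member is covered by one of them. A non-empty finite set $S$ of ground atoms with a common predicate has a least generalization $lg(S)$, and $A\le lg(S)$ iff $A$ covers $S$ [12].

A *clause enumerator* $CE$ assigns to each atom $A$ a set $CE(A)$ of clauses with head $A$. It is *finite* if all these sets are finite. It is *sufficient* if $CE(A)\theta\subseteq CE(A\theta)$ for every substitution $\theta$ on the variables of $A$. For a model $M$, let $CE_M$ be the set of finite programs of enumerated clauses whose least Herbrand model is $M$. The enumerator is *complete* for $M$ if $CE_M\neq\emptyset$.

**Definition 1:** An atom $A$ is *too general* (for $CE_M$) iff no clause $C$ of a program in $CE_M$ satisfies $head(C)\le A$.

If $A$ is not too general, then no instance of $A$ is too general. Our upper bound uses only this property. The lower bound uses the following criterion, which is Lemma 9 of [8] together with the proof of Theorem 11 there.

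**Theorem 2 (Ishizaka):** Let $CE$ be sufficient, and complete for $M$. Then $A$ is too general iff every clause in $CE(A)$ is false in $M$.

We shall also need a linear description of the order $\le$. Take a rational vector space with a basis vector $x_I$ for each index $I$ and a basis vector $y_{I,f}$ for each index $I$ and each predicate or function symbol $f$. Let $F(A)$ be the span of
$$\{y_{I,f}\mid A(I)\text{ begins with }f\}\ \cup\ \{x_I-x_J\mid A(I)=A(J)\}.$$

**Lemma 3:** We have $1\le\dim F(A)<2|A|$, and $A\le B$ iff $F(A)\subseteq F(B)$. If the members of $S$ have size at most $m$, then $lg(S)=lg(G)$ for some $G\subseteq S$ with $|G|<2m$.

**Proof:** There are between $1$ and $|A|$ generators of the first kind. Those of the second kind span a space of dimension at most $|A|-1$.

If $A\le B$, every generator of $F(A)$ is a generator of $F(B)$. Conversely, suppose $F(A)\subseteq F(B)$. The vectors $y_{I,f}$ show that $B$ has the same symbol as $A$ at every non-variable index of $A$. Hence every index of $A$ is an index of $B$. Group the indices of $B$ by equality of subwords. In a vector of $F(B)$, the coefficients of the $x_I$ sum to zero over each group. Therefore $A(I)=A(J)$ implies $B(I)=B(J)$. Replacing each variable $A(I)$ by $B(I)$ is then a well-defined substitution that maps $A$ to $B$.

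To obtain $G$, start with one member of $S$ and repeatedly add a member not covered by $lg(G)$. Each addition lowers $\dim F(lg(G))$. ■

## 3. An Outline of the Problem

**Definition 4:** Let $E\subseteq M$ be a non-empty finite set of facts with a common predicate. A partition of $E$ is *appropriate* iff no class has a too general least generalization. In the *partition problem*, a machine is given $E$ and a number $k\ge2$ such that an appropriate partition into at most $k$ classes exists, and it must find one. A *test* asks whether an atom of the machine's choice is too general.

We suppose that every test is answered at once. This can only help the machine, since the procedure in [8] gives the answer in the limit.

A simple example shows the difficulty. A *vector* is a tuple whose entries are $0$, $1$ or variables, regarded as an atom. Let $E$ consist of the $w$ unit vectors of length $w$. For $T\subseteq[w]$, let $A_T$ have distinct variables in the positions of $T$ and $0$ elsewhere. Suppose that the target has the heads $A_T$ and $A_{[w]\setminus T}$ for an unknown $T$. Suppose also that every $A_U$ with $|U|\le w/3$ is a head in some program for the same model. We think of these atoms as *decoys*.

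A test of a small class then tells nothing, because a decoy covers it. But a partition into two classes has a large class, and a large class is unlikely to lie inside $T$ or its complement. We shall see that this forces $2^{\Omega(w)}$ tests.

The example has only $2^w$ relevant heads. Repeated variables allow $w^{\Theta(w)}$ heads, and the question is how many of them can matter when there are $k$ classes.

## 4. The Number of Candidate Heads

**Definition 5:** A list of atoms covering $E$ is a *tight cover* iff each of its atoms is the least generalization of the non-empty set of facts that the other atoms do not cover. A *$k$-candidate* is an atom that occurs in a tight cover with at most $k$ atoms.

This tightening of covers goes back to [4]. The candidates depend on $E$ and $k$ only. Algorithm 1 searches for them by branching as in [10].

---

**Input:** A set $E$ of positive facts and a number $k$.

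**Output:** An appropriate partition into at most $k$ classes.

**Algorithm:** Call $try(\emptyset,\dots,\emptyset)$, where $try(S_1,\dots,S_k)$ is as follows.

1. Let $\mathcal A$ be the list of the atoms $lg(S_i)$ with $S_i\ne\emptyset$.
2. If $\mathcal A$ does not cover $E$, choose an uncovered fact $\alpha$, call $try(S_1,\dots,S_i\cup\{\alpha\},\dots,S_k)$ for $i=1,\dots,k$, and return.
3. If $\mathcal A$ is a tight cover, test those of its atoms that have not been tested before. If no atom of $\mathcal A$ is too general, assign each fact to an atom covering it, output this partition and halt.

**Algorithm 1**

---

**Lemma 6:** Algorithm 1 solves the partition problem. It tests only $k$-candidates, each at most once.

**Proof:** By Lemma 3 the recursion has depth less than $2km$, where $m$ bounds the size of the facts. An output is appropriate, since the least generalization of each class is an instance of an atom that is not too general.

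Among the lists $A_1,\dots,A_j$ that cover $E$ and contain no too general atom, choose one with $j$ least, and then with $\sum_i\dim F(A_i)$ greatest. Then $j\le k$. The maximum exists because each $A_i$ covers a fact. No $A_i$ can be dropped or replaced by a proper instance while $E$ remains covered, so this cover is tight.

Follow the branch that always puts $\alpha$ into a set $S_i$ with $A_i\le\alpha$. It ends with a cover in which each non-empty $S_i$ has $A_i\le lg(S_i)$. By our choice this cover is $A_1,\dots,A_j$ itself. Hence the algorithm halts there at the latest. ■

We cannot obtain the right bound by counting covers. Take $b\ge2$ disjoint copies of the complete bipartite graph $K_{k,k}$, and let $E$ consist of the incidence vectors of the edges, so that $m=\Theta(kb)$. The least generalization of a perfect matching covers only the edges of that matching. Hence every partition into $k$ perfect matchings gives a different tight cover. There are at least $k!\,(k-1)!\cdots1!$ Latin squares of order $k$ [7], so there are $k^{\Omega(km)}$ tight covers. The next theorem shows that, for large $k$, tight covers are assembled from far fewer atoms.

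**Theorem 7:** Let $E$ have at most $n$ facts of size at most $m$, where $n\ge2m$. The number of $k$-candidates, and hence the number of tests made by Algorithm 1, is at most
$$\min\left\{16^{(k-1)m},\ (m+|L|+1)^m,\ \left(\frac{en}{2m}\right)^{2m}\right\}.$$

**Proof:** A candidate has size at most $m$, and writing it in prefix notation gives the second bound. By Lemma 3 it is the least generalization of fewer than $2m$ facts, which gives the third.

For the first bound, list the candidates as $A_1,\dots,A_N$ in non-decreasing order of $\dim F(A_i)$. By Lemma 3,
$$A_j\not\le A_i\qquad(i<j).\tag{1}$$
For each $i$ choose atoms $B_{i,1},\dots,B_{i,k-1}$ such that $A_i=lg(R_i)$, where $R_i$ is the set of facts covered by none of them. If the tight cover is shorter, fill the list with an atom that has a new predicate symbol. Choose also a sequence $G_i$ of exactly $2m$ facts of $R_i$, with repetitions allowed, whose least generalization is $A_i$.

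We first construct a vector $v_B\in\mathbb Q^{2m}$ for each chosen atom $B$, and a linear form $\lambda_\alpha$ on $\mathbb Q^{2m}$ for each $\alpha\in E$, such that
$$\lambda_\alpha(v_B)=0\quad\text{iff}\quad B\le\alpha.\tag{2}$$
A rational vector space is not a finite union of proper subspaces. So there is $u_B\in F(B)$ that lies in $F(\alpha)$ only for those $\alpha\in E$ with $F(B)\subseteq F(\alpha)$. Each of the finitely many spaces $F(\alpha)+\mathbb Qu_B$ has dimension at most $2m$. Hence a linear map $\phi$ in general position, from their sum to $\mathbb Q^{2m}$, is injective on all of them. Put $v_B=\phi(u_B)$. Then $v_B\in\phi(F(\alpha))$ iff $B\le\alpha$. Finally choose $\lambda_\alpha$ to vanish on $\phi(F(\alpha))$ and at none of the finitely many $v_B$ outside this subspace. This gives (2).

Let $X_1,\dots,X_{k-1}$ each be a tuple of $2m$ indeterminates, and put
$$f_i(X_1,\dots,X_{k-1})=\prod_{\alpha\text{ in }G_i}\ \prod_{t=1}^{k-1}\lambda_\alpha(X_t),\qquad z_j=(v_{B_{j,1}},\dots,v_{B_{j,k-1}}).$$
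The facts of $G_i$ lie in $R_i$, so $f_i(z_i)\ne0$ by (2). Now let $i<j$. By (1), some $\alpha$ in $G_i$ is not covered by $A_j$. Then $\alpha\notin R_j$, so some $B_{j,t}$ covers $\alpha$, and $f_i(z_j)=0$.

Thus the matrix $(f_i(z_j))$ is triangular with non-zero diagonal, and $f_1,\dots,f_N$ are linearly independent. Each $f_i$ is homogeneous of degree $2m$ in each tuple $X_t$. Therefore
$$N\le\binom{4m-1}{2m}^{k-1}\le16^{(k-1)m}.\qquad■$$

## 5. Hiding the Head of a Clause

We now isolate what the example of Section 3 requires. This section concerns vectors only. We shall turn them into programs in Section 6.

**Definition 8:** A *hiding system* consists of a finite set $E$ of ground vectors called facts, a finite set of vectors called *decoys*, and a non-empty finite indexed family of sets of vectors called *secrets*. All the vectors have the same length. A non-empty set $S\subseteq E$ is *unsafe* iff no single decoy covers it. The system has *type* $(k,K,\delta)$ iff:

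(H1) Every secret has at most $k$ members and covers $E$.

(H2) No family of fewer than $K$ decoys covers $E$.

(H3) For each unsafe $S$, at most a fraction $\delta$ of the secrets have a member that covers $S$.

**Lemma 9:** For all $w$ and $K$, there is a hiding system of type $(2,K,2^{1-w/K})$ whose facts are the $w$ unit vectors of length $w$.

**Proof:** Take the decoys $A_U$ with $|U|\le w/K$, and the secrets $\{A_T,A_{[w]\setminus T}\}$ for all $T\subseteq[w]$. Conditions (H1) and (H2) are immediate. An unsafe $S$ has more than $w/K$ members, and it lies on one side of a random $T$ with probability $2^{1-|S|}$. ■

**Lemma 10:** Let $\nu\ge1$ and $a\ge0$. A system of type $(k,K,\delta)$ with $n$ facts yields a system of type $(\nu k+a,\ \nu K+a,\ \delta)$ with $\nu n+a$ facts, whose vectors are longer by $\lceil\log(\nu+a)\rceil$.

**Proof:** Take $\nu$ copies of the system and $a$ zero vectors, and give them $\nu+a$ distinct binary prefixes. The $a$ extra vectors are both facts and decoys. A new secret consists of all copies of one old secret together with the extra vectors.

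Every decoy and every member of a secret covers facts with one prefix only. Hence the numbers of decoys needed add up. An unsafe set covered by a member of a secret is an unsafe set of one copy, so (H3) is preserved. ■

In the main construction, the facts are divided among $\Theta(m)$ slots. Each of $\Theta(k)$ decoys chooses a set of slots, so $\Theta(k)$ bits are chosen at every slot. The facts left uncovered at a slot determine these bits. A further head, which has to cover the leftover facts of all slots, records all the bits in its pattern of repeated variables. We restrict the choices to a code, so that a few additional decoys cannot remove the leftover facts.

**Definition 11:** Let $\Gamma$ be a set of $g$ elements. A *balanced code* of distance $\Delta\ge1$ is a map $W:\Gamma^\ell\to[q]^h$ with the following properties.

(1) Words of distinct arguments differ in at least $\Delta$ places.

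(2) For any permutations $\pi_1,\dots,\pi_\ell$ of $\Gamma$, each letter occurs in each place in exactly $g/q$ of the words $W(\pi_1(\gamma),\dots,\pi_\ell(\gamma))$, $\gamma\in\Gamma$.

**Lemma 12:** For every $b\ge1$ there are balanced codes with $g=q^b$ and the following parameters.

(a) Any $q\ge2$ and $\ell\ge1$, with $h=\ell b$ and $\Delta=1$.

(b) Any integer $d\ge4$ and prime $q\ge2^d$, with $\ell=1$, $h=db$ and $\Delta=(d-2)b$.

**Proof:** For (a), take $\Gamma=[q]^b$ and let $W$ concatenate its arguments.

Part (b) is the usual Gilbert–Varshamov argument. Take $\Gamma=\mathbb F_q^b$, and let the $h$ coordinates of $W$ be independent random non-zero linear forms. Each form takes all values equally often, which gives balance. For $u\ne0$, the probability that at least $2b$ forms vanish at $u$ is at most $2^hq^{-2b}\le q^{-b}$. There are fewer than $q^b$ such $u$, so for some choice this happens for none of them. By linearity the distance is at least $h-2b$. ■

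**Theorem 13:** Take a balanced code with $g\ge3$, a positive multiple $r$ of $g$, and an integer $J$ with $1\le J<q\Delta$. Put $\tau=Jr/(q\Delta)$. Then there is a hiding system of type
$$\bigl(qh+J,\ \ q(h+\Delta),\ \ (e/g)^{\ell\tau}\bigr).$$
It has at most $Jr2^{qh}$ facts. They have length $(\ell+1)r+qh+J$, and each has at most $qh+\ell+2$ entries equal to $1$.

**Proof:** Let $\rho=r/g$. The positions of a vector are of four kinds:

- the *colors* $j\in[J]$;
- the $r$ *slots* $s=(\beta,\gamma)\in[\rho]\times\Gamma$;
- the *marks* $y\in Y=[h]\times[q]$;
- the *cells* $(i,\beta,\gamma)\in[\ell]\times[\rho]\times\Gamma$.

We regard a code word as the set of its $h$ pairs (place, letter), which is a subset of $Y$. A *tag* is a set $I\subseteq Y$ with $|I|<h+\Delta$. The union of two different code words has at least $h+\Delta$ elements, so a tag contains at most one code word.

*The facts.* For each color $j$, slot $s=(\beta,\gamma)$ and tag $I$ there is a fact $\alpha(j,s,I)$. It has $1$ at $j$, at $s$ and at the marks in $I$. If $I$ contains a code word $W(u_1,\dots,u_\ell)$, it also has $1$ at the cells $(i,\beta,u_i)$ for $i\in[\ell]$. All its other entries are $0$.

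*The decoys.* Let $y$ be a mark and $T$ a set of slots. The vector $D(y,T)$ has $0$ at $y$ and at the slots outside $T$, and distinct variables elsewhere. Thus
$$D(y,T)\le\alpha(j,s,I)\quad\text{iff}\quad s\in T\text{ and }y\notin I.\tag{3}$$

A *key* $\pi$ is a family of permutations $\pi_{i,\beta}$ of $\Gamma$, for $i\in[\ell]$ and $\beta\in[\rho]$. For $s=(\beta,\gamma)$ put
$$\pi(s)=(\pi_{1,\beta}(\gamma),\dots,\pi_{\ell,\beta}(\gamma)).$$
The *group* of $s$ consists of $s$ and the $\ell$ cells $(i,\beta,\pi_{i,\beta}(\gamma))$. The groups partition the slots and cells.

The vector $H(\pi,j,T)$ has $1$ at the color $j$, $0$ at the other colors, and distinct variables at the marks. It has one further variable $X_s$ throughout the group of each $s\in T$, and $0$ throughout the other groups. A fact with slot $s$ can be an instance of it only if the fact has $1$ throughout the group of $s$. This happens exactly when its tag contains $W(\pi(s))$, and then the fact is $0$ on all other groups. Hence
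$$H(\pi,j,T)\le\alpha(j',s,I)\quad\text{iff}\quad j'=j,\ \ s\in T\ \text{ and }\ W(\pi(s))\subseteq I.\tag{4}$$

The decoys are all $D(y,T)$ with $|T|=r/q$ and all $H(\pi,j,T)$ with $|T|\le\tau$.

*The secrets.* Let $T_*$ be the set of all slots. The secret of a key $\pi$ consists of the $J$ vectors $H(\pi,j,T_*)$ and the $qh$ vectors $D(y,T_y)$, where
$$T_y=\{s\mid y\in W(\pi(s))\}.$$
By balance $|T_y|=r/q$, so every $D(y,T_y)$ is a decoy.

*Proof of (H1).* Consider $\alpha(j,s,I)$. If $W(\pi(s))\subseteq I$, it is covered by $H(\pi,j,T_*)$. Otherwise it is covered by $D(y,T_y)$ for any $y\in W(\pi(s))\setminus I$.

*Proof of (H2).* Suppose that $a_1$ decoys of the form $D$ and $a_2$ decoys of the form $H$ cover $E$. Let $I_s$ be the set of marks $y$ for which some chosen $D(y,T)$ has $s\in T$. Let $n_{j,s}$ be the number of chosen decoys $H(\pi,j,T)$ with $s\in T$, over all keys. Then
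$$\sum_s|I_s|\le a_1r/q,\qquad\sum_{j,s}n_{j,s}\le a_2\tau.$$
We claim that for all $j$ and $s$,
$$|I_s|+\Delta\,n_{j,s}\ge h+\Delta.\tag{5}$$
This is clear if $|I_s|\ge h+\Delta$. Otherwise $I_s$ is a tag. By (3), no chosen decoy $D$ covers the fact $\alpha(j,s,I_s)$, so a chosen decoy $H$ does. By (4), $n_{j,s}\ge1$ and $I_s$ contains a code word, whence $|I_s|\ge h$. This proves (5).

Summing (5) over the $Jr$ pairs $(j,s)$ and using $\Delta\tau=Jr/q$, we obtain
$$(a_1+a_2)\,Jr/q\ge(h+\Delta)Jr.$$
Thus $a_1+a_2\ge q(h+\Delta)$.

*Proof of (H3).* Let $S$ be unsafe and let $T$ be the set of slots of its facts. Suppose that a member of the secret of $\pi$ covers $S$. This member is not a decoy, so it is some $H(\pi,j,T_*)$. By (4), $H(\pi,j,T)$ also covers $S$, and therefore $|T|>\tau$.

Since a tag contains at most one code word, (4) also shows that $S$ determines $\pi(s)$ for every $s\in T$. A random permutation of $\Gamma$ takes $t$ prescribed values with probability at most
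$$\frac1{g(g-1)\cdots(g-t+1)}\le(g!)^{-t/g}\le(e/g)^t.$$
The permutations of a random key are independent, and $\ell|T|$ values are prescribed in all. So the fraction of such keys is at most $(e/g)^{\ell\tau}$. ■

## 6. Lower Bounds on the Number of Tests

First we realize all these systems over one background program. The function symbols are $0$, $succ$, $[\,]$ and the binary list constructor. The numerals $1,2,\dots$ stand for $succ(0),succ(succ(0)),\dots$. The predicate to be inferred is a unary $p$, and $bg$ is a unary background predicate.

Consider the systems of Lemma 9, those of Theorem 13 with the codes of Lemma 12, and the results of applying Lemma 10 once to these. In Lemma 12(b) we take the lexicographically first suitable code. Each system is then computable from a tuple of boundedly many integers. Its *label* $\kappa$ is this tuple, written as a list of lists of binary digits. From now on, a vector $(e_1,\dots,e_w)$ of the system stands for the atom
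$$p([\kappa,e_1,\dots,e_w]).$$
This preserves instances and least generalizations. In our applications the parameters are at most $m$ and every fact has $O(\log m)$ entries equal to $1$. A fact of length $w$ then has size
$$2w+O(\log m).\tag{6}$$

For an unsafe set $S$, the atom $lg(S)$ is a vector. The *probe* $S^*$ is obtained by replacing its distinct variables by the distinct numerals $2,3,\dots$. These numerals are not entries of any vector, so the replacement can be undone in a matching substitution. Hence, for every vector $A$ of the system,
$$A\le S^*\quad\text{iff}\quad A\le lg(S)\quad\text{iff}\quad A\text{ covers }S.\tag{7}$$

Let $Q$ be the set of ground terms $t$ such that $p(t)$ is a fact or a probe of one of the systems. It is decidable, because the label identifies a finite computable system. Every recursively enumerable set of ground terms is definable by a logic program with auxiliary predicates and no new function symbols [1]. So we can fix a program $P_0$, not mentioning $p$, in whose least Herbrand model $bg(t)$ holds iff $t\in Q$.

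We may assume that this whole model is decidable, so that it has an effective enumeration as required in [8]. To arrange this, rename each predicate and give it an extra first argument, which is $succ(Z)$ in heads and $Z$ in bodies for a new variable $Z$. Then add the clause $bg(X)\leftarrow bg'(Z,X)$, where $bg'$ is the renamed $bg$. Ground goals for the renamed predicates have finite SLD-trees, and $bg$ still defines $Q$.

Let $CE^0(A)$ consist of the clauses with head $A$ that are obtained from
$$P_0\cup\{p(X)\leftarrow bg(X)\}$$
by substituting for head variables. Variables occurring only in a body are kept distinct from those of all input atoms. This enumerator is finite and sufficient, and
$$CE^0(p(t))=\{p(t)\leftarrow bg(t)\}.$$

A *$k$-clause model* is the least Herbrand model of $P_0$ together with at most $k$ clauses of the form $p(t)\leftarrow bg(t)$. Clearly $CE^0$ is complete for it. Every non-empty finite set of its positive $p$-facts has an appropriate partition into at most $k$ classes.

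We allow the machine to know $P_0$, to use random bits and to compute without limit. A *query* is either a test of an arbitrary atom or a request for the truth value of an arbitrary ground atom. We say that $E$ *requires $N$ queries for $k$ clauses and $k'$ classes* iff the following holds. Any machine that, for every $k$-clause model containing $E$, outputs an appropriate partition of $E$ into at most $k'$ classes with probability at least $1/2$ makes at least $N$ queries in the worst case.

**Lemma 14:** If one of the above systems has type $(k,K,\delta)$, then its set $E$ of facts requires $1/(2\delta)-1$ queries for $k$ clauses and $K-1$ classes.

**Proof:** For a secret $\Sigma$, let $M_\Sigma$ be the $k$-clause model whose $p$-clauses have the members of $\Sigma$ as heads. Then $p(t)\in M_\Sigma$ iff $t\in Q$ and a member of $\Sigma$ covers $p(t)$. By (H1), $E\subseteq M_\Sigma$.

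Choose $\Sigma$ uniformly at random. By (7) and (H3), each probe of the system lies in $M_\Sigma$ with probability at most $\delta$. Because of the label, every $p$-atom in $M_\Sigma$ is a fact or a probe of this system. Hence each ground $p$-atom outside $E$ lies in $M_\Sigma$ with probability at most $\delta$.

We define a *default answer* to each query, independent of $\Sigma$ and wrong with probability at most $\delta$.

- For a predicate other than $p$, the true answer does not depend on $\Sigma$. For tests this follows from Theorem 2, since $P_0$ does not mention $p$.
- A ground $p$-atom is declared true iff it is in $E$.
- An atom $p(t)$ is declared too general iff it has a ground instance $p(t')\notin E$ with $t'\in Q$. If there is no such instance, the clause $p(t)\leftarrow bg(t)$ is true in every $M_\Sigma$, and the answer is correct by Theorem 2. Otherwise fix one such instance. The answer is correct whenever this instance is outside $M_\Sigma$.

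Suppose that the machine makes at most $N$ queries. Fix its random bits and run it on the default answers. With probability at least $1-N\delta$, the run on $M_\Sigma$ is the same.

Suppose that the default run outputs a partition into fewer than $K$ classes. By (H2) some class $S$ is unsafe. The probe $S^*$ is an instance of $lg(S)$, and its argument is in $Q$. By Theorem 2, $lg(S)$ is too general unless $S^*\in M_\Sigma$, which has probability at most $\delta$.

Hence the machine succeeds with probability at most $(N+1)\delta$. Averaging over the random bits gives $(N+1)\delta\ge1/2$. ■

**Theorem 15:** There is $c>0$ with the following property. For all sufficiently large $m$, all $k$ with $2\le k\le m$ and all $n\ge2m$, some set of at most $n$ facts of size at most $m$ requires
$$2^{\,c\,m\min\{k,\ \log m,\ \log(n/m)\}}$$
queries for $k$ clauses and $k$ classes.

**Proof:** Let $\mu\ge1$ be the minimum in the exponent, and put $b=\lfloor\mu/100\rfloor$.

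If $b=0$, apply Lemma 9 with $w=\lfloor m/3\rfloor$ and $K=3$, and then Lemma 10 with $\nu=1$ and $a=k-2$. The type is $(k,k+1,2^{-\Omega(m)})$, and there are at most $2m\le n$ facts.

If $b\ge1$, take the code of Lemma 12(b) with $d=4$ and $q=17$. Then $g=17^b\le\sqrt m$. Let $r$ be the largest multiple of $g$ not exceeding $m/5$, so that $r\ge m/6$. Let $J=17b$. Theorem 13 gives a system of type $(85b,102b,\delta)$ with
$$\delta=(e/g)^{r/2}\le2^{-br}\le2^{-m\mu/1200}.$$
Its number of facts is at most $17b\cdot2^{68b}r\le2^\mu r\le n/5$. Apply Lemma 10 with $\nu=1$ and $a=k-85b$. Since $a\le m\le n/2$, we obtain a system of type $(k,k+17b,\delta)$ with at most $n$ facts.

In both cases the facts have size at most $m$ by (6), and Lemma 14 gives the bound. ■

Theorems 7 and 15 determine the worst case of the partition problem. Next we show that the difficulty does not come from demanding exactly $k$ classes.

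**Theorem 16:** For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $m$ and all $k$ with $2\le k\le m$, some set of at most $m^3$ facts of size at most $m$ requires
$$2^{\,c\,m\min\{k,\ \log m\}}$$
queries for $k$ clauses and $\lfloor(2-\varepsilon)k\rfloor$ classes.

**Proof:** Fix an integer $d\ge8/\varepsilon$ and a prime $q\ge2^d$. Implied constants may depend on $\varepsilon$. Put
$$\mu=\min\{k,\log m\},\qquad b=\left\lfloor\frac{\varepsilon\mu}{4q(d+1)}\right\rfloor.$$
If $b=0$ and $m$ is large, then $k$ is bounded by a constant. Lemma 9 with $w=\lfloor m/3\rfloor$ and $K=2k$, followed by Lemma 14, gives $2^{\Omega(m)}$ queries.

Let $b\ge1$. Take the code of Lemma 12(b), put $J=qb$, and let $r$ be the largest multiple of $g$ not exceeding $m/5$. Theorem 13 gives a system of type $(k_0,K_0,\delta)$, where
$$k_0=qb(d+1)\le\varepsilon\mu/4,\qquad K_0=qb(2d-2)\ge(2-\varepsilon/2)k_0.$$
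We have $g\le2^{qh}\le2^{k_0}\le m^{1/4}$. Hence $r\ge m/6$ and
$$\delta=(e/g)^{r/(d-2)}=2^{-\Omega(m\mu)}.$$

Apply Lemma 10 with $\nu=\lfloor k/k_0\rfloor$ and $a=0$. Then $\nu k_0\le k$, while
$$\nu K_0\ge(2-\varepsilon/2)(1-\varepsilon/4)k>(2-\varepsilon)k.$$
There are at most $\nu Jr2^{qh}\le k\cdot m\cdot m^{1/4}\le m^3$ facts, of size at most $m$ by (6). Lemma 14 completes the proof. ■

Finally we compare the strategy with testing every possible head. Let $a(m)$ be the number of $p$-atoms of size at most $m$, up to renaming.

**Theorem 17:** For every $\varepsilon\in(0,1)$ there is $C$ with the following property. For all sufficiently large $m$, there are $k\le C\log m$ and a set of at most $m^C$ facts of size at most $m$ that requires $a(m)^{1-\varepsilon}$ queries for $k$ clauses and $k$ classes.

**Proof:** The function symbols have arity at most two, so a $p$-atom of size at most $m$ has at most $m/2$ leaves. Choosing its shape and then its variables gives
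$$a(m)\le6^m\,m^{m/2}.$$

Fix an integer $q\ge3$ with $(1-1/q)^2>1-\varepsilon$. Let $g=q^b$ be the largest power of $q$ not exceeding $m/\log m$. Use Theorem 13 with the code of Lemma 12(a) and $\ell=J=q-1$. The type is $(k,k+1,\delta)$, where $k=qh+q-1=O(\log m)$.

By (6) the facts have size $2qr+O(\log m)$. So we can choose a multiple $r=(1-o(1))\,m/(2q)$ of $g$ for which they have size at most $m$. Their number is at most $Jr2^{qh}=m^{O(1)}$. Since $\ell\tau=(1-1/q)^2qr$,
$$\log(1/\delta)=\ell\tau\log(g/e)=(1-o(1))\left(1-\frac1q\right)^2\frac m2\log m.$$
For large $m$ this exceeds $(1-\varepsilon)\log a(m)+2$, and Lemma 14 applies. ■

These lower bounds do not depend on the use of least generalizations. Any $k'$ true clauses $p(t)\leftarrow bg(t)$ whose heads cover $E$ yield an appropriate partition into at most $k'$ classes. So the bounds hold for every machine that finds such clauses with the same queries.

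## 7. Concluding Remarks

We have determined, up to a constant factor in the exponent, how many tests are needed to partition a known model. Pruning helps substantially when there are few clauses: at most $16^{(k-1)m}$ heads matter, however many facts are known. With a logarithmic number of clauses, the search for heads can be almost as long as their full enumeration, even when the body is known in advance.

Two problems remain.

**(1) Twice as many classes**

The construction of Theorem 13 cannot pass the factor $2$ in Theorem 16. If two keys differ at every slot, the $2qh$ decoys $D(y,T_y)$ in their secrets cover all the facts. We do not know whether $k^{O(m)}$ tests always suffice when $2k$ classes are allowed.

**(2) Restricted background predicates**

Our predicate $bg$ is fixed and decidable, but it was built for the lower bound. For unit clauses, the algorithms of [3, 9] need only polynomially many queries in the cases they treat. It would be useful to know which background predicates lie on the easy side, and in particular whether those defining regular tree languages do.
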